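\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Lya}{\mathcal{L}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\Sym}{\mathbf{S}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof of Value Iteration for Continuous-time Stochastic Linear Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary convergence proof for the off-line and model-free value iteration (VI) algorithms of Wang and Zhang, for mean-square stabilizable and exactly observable stochastic linear quadratic (SLQ) problems. First, we write down a family of matrix intervals around the Riccati solution and show that a small VI step takes an iterate from one interval into a smaller one. This single estimate gives boundedness, convergence and an error bound, without the Riccati flow or stochastic approximation theory. Then the model-free case follows under the original rank condition. The step sizes are positive, vanishing and nonsummable. The truncation sets are understood to exhaust the semidefinite cone in the sense that they eventually contain each compact set of positive definite matrices. Finally, an example shows that exhaustion as a mere union of sets is not enough.
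\end{abstract}

\section{INTRODUCTION}

The SLQ problem goes back to Wonham \cite{Wonham}. On an infinite horizon, its solution is described by the maximal solution $P^*$ of a stochastic algebraic Riccati equation (SARE); see Ait Rami and Zhou \cite{RZ}. For deterministic systems, Bian and Jiang \cite{BJ16} introduced a VI scheme that needs no initial stabilizing control and can be run on data. It takes Euler steps along the Riccati vector field and restarts whenever it leaves a truncation set. Wang and Zhang \cite{WZ} extended the scheme to noise that depends on both state and control. Their main result \cite[Theorems 2 and 3]{WZ} is that the iterates converge to $P^*$.

The convergence proofs known to us pass through the differential Riccati equation. The proof in \cite{WZ} has three stages. Convergence of the flow is taken from Ait Rami et al.\ \cite{RCMZ}. Boundedness of the iterates is referred to \cite[Lemma 3.4]{BJ16}. The iterates are then interpolated in continuous time, and the passage to the limit is referred to the stochastic approximation argument of \cite[Theorem 3.3]{BJ16}. A detailed deterministic version of this method, with a converse Lyapunov theorem and an upcrossing argument, is in Bian and Jiang \cite[Theorem 3.8]{BJ19}. The later paper of Wang and Zhang \cite{WZ24} also uses stochastic approximation, and the deterministic extension of Lin, Lin and Huang \cite[Appendix B]{LLH} also uses the flow.

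In this work, all three stages are replaced by one matrix inequality for a single step (Lemma \ref{lem:step}). Its proof needs two completions of squares and two auxiliary matrices, which are small multiples of an observability Gramian and of $-I$. The only fact imported from Riccati theory is that the limit $P^*\ge0$ named in the theorem exists. We do not even use that its feedback is stabilizing. As in \cite{WZ}, the state weight may be singular, the initial matrix is any $P_0>0$, and the step sizes need not be square summable or initially small. The condition of \cite{WZ} on the truncation sets has to be made precise, because its weakest reading makes the theorem false. This is done in Assumption \ref{as:D} and Remark \ref{rem:D}.

The underlying idea has a history. Trapping the iterates of a monotone concave map between lower and upper solutions is classical (Krasnosel'skii \cite{Kras}), and Lee \cite{Lee} bounds discrete-time VI by matrix inequalities. Closest to our argument, Gaubert and Qu \cite[Theorems 1.2 and 3.7]{GQ} use shrinking order intervals for order-preserving flows, and prove contraction of the stochastic Riccati flow for positive definite weights. These results do not apply directly here, since an Euler step need not preserve the matrix order (cf.\ Dieci and Eirola \cite{DE}), and both the state weight and the iterates may be singular. What we add is a choice of intervals that copes with all three obstacles.

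Section \ref{sec2} fixes the setting. Sections \ref{sec3} and \ref{sec4} treat the off-line and the model-free algorithm. Section \ref{sec5} contains an example, and Section \ref{sec6} concludes.

\medskip
\noindent{\bf Notations.} $\Sym^n$, $\Sym^n_+$ and $\Sym^n_{++}$ are the sets of symmetric, positive semidefinite and positive definite $n\times n$ matrices. We write $X\le Y$ if $Y-X\in\Sym^n_+$, and $X<Y$ if $Y-X\in\Sym^n_{++}$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Thus, for $X\in\Sym^n$, $|X|\le t$ means $-tI\le X\le tI$.

\section{PROBLEM FORMULATION AND PRELIMINARIES}\label{sec2}

Let $w$ be a scalar Brownian motion. The state $x\in\mathbb{R}^n$ and the control $u\in\mathbb{R}^m$ obey
\begin{equation}\label{sys}
dx=(Ax+Bu)\,ds+(Cx+Du)\,dw,\qquad x(0)=x_0 .
\end{equation}
Given $Q\ge0$ and $R>0$, the SLQ problem is to minimize $\E\int_0^\infty(x^TQx+u^TRu)\,ds$ over stabilizing controls.

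\begin{definition}
System \eqref{sys} is \emph{mean-square stabilizable} if some feedback $u=Kx$ gives $\E|x(s)|^2\to0$ for all $x_0$. The triple $[A,C|Q]$ is \emph{exactly observable} if, for $u=0$, the identity $Qx(s)=0$ a.s.\ for all $s\ge0$ forces $x_0=0$.
\end{definition}

\begin{assumption}\label{as:sys}
System \eqref{sys} is mean-square stabilizable and $[A,C|Q]$ is exactly observable.
\end{assumption}

For $P\in\Sym^n$ with $R+D^TPD>0$, put
\begin{align*}
K_P&=-(R+D^TPD)^{-1}(B^TP+D^TPC),\\
\Ric(P)&=A^TP+PA+C^TPC+Q-K_P^T(R+D^TPD)K_P .
\end{align*}
The SARE is $\Ric(P)=0$. By \cite{RZ}, if \eqref{sys} is mean-square stabilizable, $Q\ge0$ and $R>0$, then the SARE has a maximal solution $P^*$, and $P^*\ge0$. We write $K^*=K_{P^*}$.

For any $K\in\mathbb{R}^{m\times n}$, let $A_K=A+BK$, $C_K=C+DK$ and
\[
\Lya_K(P)=A_K^TP+PA_K+C_K^TPC_K,\qquad \Ric_K(P)=\Lya_K(P)+Q+K^TRK .
\]
The map $\Ric_K$ is affine. The usual completion of squares reads
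$\Ric_K(P)=\Ric(P)+(K-K_P)^T(R+D^TPD)(K-K_P)$. Hence, whenever $R+D^TPD>0$,
\begin{equation}\label{min}
\Ric_K(P)\ge\Ric(P)\quad\text{for all $K$, with equality for $K=K_P$.}
\end{equation}
In particular, $\Ric_K(P^*)\ge0$ for all $K$, and $\Ric_{K^*}(P^*)=0$.

\section{THE OFF-LINE ALGORITHM FOR THE SLQ PROBLEM}\label{sec3}

The algorithm of \cite{WZ} uses step sizes $\epsilon_k$ and truncation sets $D_q$.

\begin{algo}\label{alg1}
Start from $P_0>0$ and $q=0$. For $k=0,1,2,\dots$, compute
\[
\widetilde P_{k+1}=P_k+\epsilon_k\Ric(P_k).
\]
If $\widetilde P_{k+1}\in D_q$, set $P_{k+1}=\widetilde P_{k+1}$. Otherwise \emph{reset}: set $P_{k+1}=P_0$ and increase $q$ by one.
\end{algo}

\begin{assumption}\label{as:D}
The step sizes satisfy $\epsilon_k>0$, $\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$. Each $D_q$ is a bounded subset of $\Sym^n_+$, and each compact subset of $\Sym^n_{++}$ lies in $D_q$ for all large $q$.
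\end{assumption}

\begin{remark}\label{rem:D}
Positivity of the steps is implicit in \cite{WZ}, where they serve as time increments. The sets there are bounded and increasing, have nonempty interior, and satisfy $\lim_qD_q=\Sym^n_+$. If this limit means only $\bigcup_qD_q=\Sym^n_+$, convergence can fail (Section \ref{sec5}). For convex sets, such as $\{P\ge0:|P|\le q+1\}$, the union condition does imply ours. Indeed, any $P>0$ is interior to a simplex with vertices in $\Sym^n_{++}$, and these vertices lie in a common $D_q$. So the interiors of the $D_q$ form an increasing open cover of $\Sym^n_{++}$.
\end{remark}

\begin{theorem}\label{thm1}
Under Assumptions \ref{as:sys} and \ref{as:D}, Algorithm \ref{alg1} resets finitely often and $P_k\to P^*$. More precisely, there are $c,\ell>0$ and $N$ such that
\begin{equation}\label{rate}
|P_k-P^*|\le2\ell\exp\Big(-c\sum_{j=N}^{k-1}\epsilon_j\Big),\qquad k\ge N .
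\end{equation}
\end{theorem}

The proof uses two lemmas, both under Assumption \ref{as:sys}. The first supplies the matrices from which the intervals are built. Fix a number $\lambda$ larger than the operator norm of $\Lya_0:X\mapsto A^TX+XA+C^TXC$ on $\Sym^n$.

\begin{lemma}\label{lem:S}
There are $S_1,S_2\in\Sym^n$ and $\gamma>0$ such that $S_2<0<S_1<P^*$, $S_1\le P_0$, and
\begin{equation}\label{sub}
\Ric_K(S_i)\ge\lambda S_i+2\gamma I\qquad\text{for all $K$ and $i=1,2$.}
\end{equation}
\end{lemma}

\begin{proof}
First, $P^*>0$. For the control $u=K^*x$, It\^o's formula, $\Ric_{K^*}(P^*)=0$ and $P^*\ge0$ give
\[
x_0^TP^*x_0\ge\E\int_0^t(x^TQx+u^TRu)\,ds\qquad\text{for all }t\ge 0.
\]
If the left side is zero, then $u=0$ and $Qx=0$, so $x_0=0$ by exact observability.

Next, let $Y=\int_0^\infty e^{-2\lambda s}e^{s\Lya_0}(Q)\,ds$, so that $Q+\Lya_0(Y)=2\lambda Y$. For $u=0$, It\^o's formula gives $x_0^Te^{s\Lya_0}(Q)x_0=\E[x(s)^TQx(s)]$. Hence $Y>0$, again by exact observability. Since also $\Lya_0(I)<\lambda I$, we have
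\[
Q+\Lya_0(X)-\lambda X>0\qquad\text{for }X=Y\text{ and }X=-I .
\]
For these two matrices and all small $\delta\in(0,1]$, we have $R+\delta D^TXD>0$ and $K_{\delta X}=O(\delta)$. Using $Q\ge\delta Q$, we get, for small $\delta$,
\[
\Ric(\delta X)-\lambda\delta X\ \ge\ \delta\big(Q+\Lya_0(X)-\lambda X\big)-O(\delta^2)I\ >\ 0 .
\]
Take $S_1=\delta Y$ and $S_2=-\delta I$, with $\delta$ so small that also $S_1<P^*$ and $S_1\le P_0$. Then \eqref{min} gives \eqref{sub} for some $\gamma>0$.
\end{proof}

Given $a\ge1$, define for $0\le r\le2$
\[
L_r=\begin{cases}(1-r)P^*+rS_1,&r\le1,\\ (2-r)S_1+(r-1)S_2,&r\ge1,\end{cases}
\qquad U_r=P^*+ar(P^*-S_1),
\]
and let $\Bx_r=\{P\in\Sym^n:L_r\le P\le U_r\}$. These intervals are compact and grow with $r$. Both endpoints equal $P^*$ at $r=0$ and are Lipschitz in $r$ with constant $\ell=\max\{a|P^*-S_1|,|S_1-S_2|\}$. Hence
\begin{equation}\label{size}
P^*-\ell rI\le L_r\le P^*\le U_r\le P^*+\ell rI .
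\end{equation}

\begin{lemma}\label{lem:step}
For each $a\ge1$ there are $c>0$ and $\bar\epsilon\in(0,1/c]$ such that, for $0<\epsilon\le\bar\epsilon$ and $0\le r\le2$,
\[
P\in\Bx_r,\ P\ge0\quad\Longrightarrow\quad \widetilde P:=P+\epsilon\Ric(P)\in\Bx_{(1-c\epsilon)r}.
\]
\end{lemma}

\begin{proof}
Put $G_K=A_K-\frac\lambda2I$. Let $g>0$ bound $|G_{K_P}|$ as $P$ ranges over the compact set $\Bx_2\cap\Sym^n_+$, which contains $P^*$. Set $c=\gamma/(2\ell)$ and $\bar\epsilon=\min\{1/c,\ \gamma/(4\ell g^2)\}$. If $|G_K|\le g$ and $0\le\Delta\le2\ell rI$, then
\begin{equation}\label{square}
\begin{split}
\Delta+\epsilon\Lya_K(\Delta)
&=(I+\epsilon G_K)^T\Delta(I+\epsilon G_K)+\epsilon C_K^T\Delta C_K+\epsilon\lambda\Delta-\epsilon^2G_K^T\Delta G_K\\
&\ge\epsilon\lambda\Delta-\tfrac12\epsilon\gamma rI .
\end{split}
\end{equation}
By \eqref{size}, both $P-L_r$ and $U_r-P$ are admissible choices of $\Delta$.

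\emph{Lower endpoint.} Take $K=K_P$ and $\Delta=P-L_r$. Since $\Ric_K$ is affine and $\Ric_K(P^*)\ge0$, \eqref{sub} gives
\[
\Ric_K(L_r)+\lambda\Delta\ \ge\
\begin{cases}
r\Ric_K(S_1)\ge2\gamma rI,&r\le1,\\
\lambda L_r+2\gamma I+\lambda\Delta=\lambda P+2\gamma I,&r\ge1 .
\end{cases}
\]
As $P\ge0$ and $r\le2$, this is at least $\gamma rI$ in both cases. By \eqref{min} and \eqref{square},
\[
\widetilde P-L_r=\Delta+\epsilon\Lya_K(\Delta)+\epsilon\Ric_K(L_r)\ge\tfrac12\epsilon\gamma rI .
\]

\emph{Upper endpoint.} Take $K=K^*$ and $\Delta=U_r-P$. Since $\Ric_K$ is affine and vanishes at $P^*$, \eqref{sub} gives $\Ric_K(U_r)=-ar\Ric_K(S_1)\le-\gamma rI$. By \eqref{min} and \eqref{square},
\[
U_r-\widetilde P\ge\Delta-\epsilon\Ric_K(P)=\Delta+\epsilon\Lya_K(\Delta)-\epsilon\Ric_K(U_r)\ge\tfrac12\epsilon\gamma rI .
\]

Replacing $r$ by $(1-c\epsilon)r$ moves each endpoint by at most $\ell c\epsilon r=\frac12\epsilon\gamma r$ in norm. So $\widetilde P$ lies between the new endpoints.
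\end{proof}

The theorem follows by applying Lemma \ref{lem:step} twice.

\begin{proof}[Proof of Theorem \ref{thm1}]
All iterates lie in $\Sym^n_+$, so the algorithm is well defined.

\emph{Step 1: the resets stop.} Since $S_1\le P_0$ and $P^*-S_1>0$, we can choose $a$ with $P_0\in\Bx_1$. The set $\Bx_1$ is a compact subset of $\Sym^n_{++}$. Suppose there are infinitely many resets. Then one of them occurs so late that afterwards $\Bx_1\subset D_q$ and $\epsilon_k\le\bar\epsilon$. That reset puts the iterate at $P_0\in\Bx_1$. By Lemma \ref{lem:step}, every later $\widetilde P_{k+1}$ lies in $\Bx_1\subset D_q$. So there is no further reset, a contradiction.

\emph{Step 2: convergence.} For all large $k$, we now have $P_{k+1}=P_k+\epsilon_k\Ric(P_k)$, and $P_k$ lies in one fixed bounded set $D_q\subset\Sym^n_+$. Since $L_2=S_2<0$, we can choose a new $a$ with $D_q\subset\Bx_2$. Let $\ell,c,\bar\epsilon$ correspond to this $a$. Take $N$ so large that the two properties above and $\epsilon_k\le\bar\epsilon$ hold for all $k\ge N$. By Lemma \ref{lem:step} and induction,
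\[
P_k\in\Bx_{r_k},\qquad r_k=2\prod_{j=N}^{k-1}(1-c\epsilon_j),\qquad k\ge N .
\]
Now \eqref{size} and $1-t\le e^{-t}$ give \eqref{rate}, whose right side tends to zero because $\sum_j\epsilon_j=\infty$.
\end{proof}

\begin{remark}
Step 2 uses only that the $D_q$ are bounded subsets of $\Sym^n_+$. So for arbitrary such sets and $P_0\ne P^*$, the iterates converge to $P^*$ if and only if the resets stop. The exhaustion condition serves only to guarantee that they stop.
\end{remark}

\begin{remark}
In \cite{WZ} the iteration is ended once $|\widetilde P_{k+1}-P_k|/\epsilon_k$ falls below a positive tolerance. This quotient equals $|\Ric(P_k)|$, which tends to zero under the hypotheses of Theorem \ref{thm1}. The test is therefore met after finitely many steps.
\end{remark}

\section{THE MODEL-FREE VI ALGORITHM FOR THE SLQ PROBLEM}\label{sec4}

The reduction to Algorithm \ref{alg1} is that of \cite{WZ}, and we include it for completeness. For $M\in\Sym^p$, let $\operatorname{vecs}(M)$ list the entries $M_{ij}$ with $i\le j$. For $\xi\in\mathbb{R}^p$, let $\bar\xi$ be the vector with $\bar\xi^T\operatorname{vecs}(M)=\xi^TM\xi$ for all $M\in\Sym^p$. Let $\operatorname{vec}$ stack the columns of a matrix, and let $\otimes$ be the Kronecker product.

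Fix times $0\le t_0<\dots<t_l$ and a progressively measurable input with $\E\int_0^{t_l}|u|^2ds<\infty$. The data are the matrices $\Phi$ and $\Psi$ whose $i$th rows are
\[
\E\int_{t_{i-1}}^{t_i}\big[\bar x^T,\ 2(x\otimes u)^T,\ \bar u^T\big]ds
\qquad\text{and}\qquad
\E\big[\bar x(t_i)-\bar x(t_{i-1})\big]^T .
\]
As in \cite{WZ}, these expectations are exact, and $\Phi$ is required to have full column rank:
\begin{equation}\label{rank}
\operatorname{rank}\Phi=\tfrac12n(n+1)+mn+\tfrac12m(m+1).
\end{equation}

\begin{algo}\label{alg2}
Proceed as in Algorithm \ref{alg1}, but with
\[
\widetilde P_{k+1}=P_k+\epsilon_k\big(M_k+Q-N_k^T(R+H_k)^{-1}N_k\big),
\]
where $M_k\in\Sym^n$, $N_k\in\mathbb{R}^{m\times n}$ and $H_k\in\Sym^m$ are read off from
\[
\big[\operatorname{vecs}(M_k)^T,\ \operatorname{vec}(N_k)^T,\ \operatorname{vecs}(H_k)^T\big]^T=(\Phi^T\Phi)^{-1}\Phi^T\Psi\operatorname{vecs}(P_k).
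\]
\end{algo}

\begin{theorem}\label{thm2}
Under Assumptions \ref{as:sys} and \ref{as:D} and condition \eqref{rank}, the conclusions of Theorem \ref{thm1} hold for Algorithm \ref{alg2}. Moreover, $-(R+H_k)^{-1}N_k\to K^*$.
\end{theorem}

\begin{proof}
For $P\in\Sym^n$, put $M_P=\Lya_0(P)$, $N_P=B^TP+D^TPC$ and $H_P=D^TPD$. By It\^o's formula,
\[
d(x^TPx)=(x^TM_Px+2u^TN_Px+u^TH_Pu)\,ds+2x^TP(Cx+Du)\,dw .
\]
Since $\E\sup_{s\le t_l}|x(s)|^2<\infty$, the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities show that the stochastic integral is a martingale. Integrating over each $[t_{i-1},t_i]$ and taking expectations, we obtain
\[
\Phi\,\big[\operatorname{vecs}(M_P)^T,\ \operatorname{vec}(N_P)^T,\ \operatorname{vecs}(H_P)^T\big]^T=\Psi\operatorname{vecs}(P).
\]
By \eqref{rank}, $(M_k,N_k,H_k)=(M_{P_k},N_{P_k},H_{P_k})$. So the two algorithms generate the same sequence, and $-(R+H_k)^{-1}N_k=K_{P_k}$. Theorem \ref{thm1} and the continuity of $P\mapsto K_P$ finish the proof.
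\end{proof}

\section{NUMERICAL EXAMPLE}\label{sec5}

Let $n=m=1$, $A=C=D=0$, $B=Q=R=1$ and $P_0=2$. Assumption \ref{as:sys} holds, $\Ric(P)=1-P^2$ and $P^*=1$. With $\lambda=1$, Lemma \ref{lem:S} is satisfied by $S_1=\frac12$, $S_2=-1$ and $\gamma=\frac18$. For $a=2$ we get $\Bx_1=[\frac12,2]$ and $\Bx_2=[-1,3]$.

First take $\epsilon_k=\frac{2}{3(k+1)}$ and $D_q=[0,q+3]$. The iterates are $2,\,0,\,\frac13,\,\frac{43}{81},\dots$, and they converge to $1$ by Theorem \ref{thm1}. The first step reaches the boundary of the cone without causing a reset. This is why the intervals are continued from $r=1$ to $r=2$.

Now take
\[
\epsilon_k=\frac1{3(k+1)},\qquad D_q=[0,q+3]\setminus\Big(2-\frac2{q+1},\,2\Big).
\]
These sets are compact and increasing, have nonempty interior, and have union $[0,\infty)=\Sym^1_+$. If $P_k=2$ and $q=k$, then $\widetilde P_{k+1}=2-\frac1{k+1}\notin D_q$. By induction every step is a reset, and $P_k=2\ne P^*$ for all $k$. Hence the exhaustion condition in Assumption \ref{as:D} cannot be replaced by $\bigcup_qD_q=\Sym^n_+$.

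\section{CONCLUSION}\label{sec6}

Under Assumptions \ref{as:sys} and \ref{as:D}, and the rank condition in the model-free case, the convergence of both algorithms of Wang and Zhang follows from a one-step estimate on explicit matrix intervals. Invariance of one interval ends the resets, and the shrinking of the intervals gives convergence with the bound \eqref{rate}. Exact observability enters only in Lemma \ref{lem:S}, to make $P^*$ and the Gramian $Y$ positive definite. We have not addressed whether similar intervals exist under exact detectability or for indefinite weights.

\end{document}
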